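# Exit Times of Large Nonlinear Power Systems under Small Stochastic Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variances of a linearized power system serve as a proxy for the time $\tau$ at which the nonlinear system first has a phase angle difference of $\pi/2$ in some line. The classical small-noise formula for $\tau$ concerns a fixed network. We determine $\tau$ to exponential accuracy when the number $n$ of nodes grows as the noise intensity $\varepsilon$ decreases. The networks are lossless, have bounded degrees and parameters and a secure synchronous state, and are driven by independent white noise at every node. Inertias and disturbance-damping ratios may be non-uniform. For every topology with $\log n=o(\varepsilon^{-1/2})$ we prove an alternative. Either the mean of $\tau$ is subexponential in $1/\varepsilon$, or the system has a noise-shifted operating point and, from a suitable state near it, $\varepsilon\log\tau$ is asymptotically the minimal action needed to exit from that point. The shift is negligible for radial networks, expanders and unloaded networks, and for all networks whose cycle-clusters have $o(\varepsilon^{-2}/\log(n/\varepsilon))$ lines. For these networks and a uniform ratio, the exponent does not depend on the inertia. It lies between $2/3$ and $(2+\sqrt3)/3$ times the value predicted by the linear variances. The power $\varepsilon^{-2}$ is optimal: we construct networks with $O(\varepsilon^{-2}\log(1/\varepsilon))$ nodes and a uniform ratio that exit in polynomial time, although the linear variances of all lines are $O(\varepsilon)$.

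## 1 Introduction

A power grid is disturbed at every bus and at all times. Its operator needs to know how long all phase angle differences will stay within their limits, and how this time depends on the machines, the lines and the size of the grid.

Wang et al. (2021) approached this question through the linearized swing equations. For a uniform disturbance-damping ratio, they expressed the variances of the phase angle differences through the cycle space of the network. These variances do not involve the inertia, and they decouple over the cycle-clusters. For non-uniform ratios they obtained two-sided bounds. Since the size of the network does not enter these bounds, they concluded that it has little effect on stability. Wu et al. (2023a) derived further formulas, and Wu et al. (2023b) used Gaussian tail probabilities as a design criterion in place of the mean exit time. An exit, however, requires a deviation of order one, where the linearization is no longer accurate.

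For a fixed network, exit times are described by the theory of Freidlin and Wentzell (2012). DeMarco and Bergen (1987) connected this theory with the energy function of a power system. Escape paths and escape criteria were studied by Schäfer et al. (2017), Hindes et al. (2019) and Tyloo et al. (2019), and sharp asymptotics for a ring of oscillators by Berglund et al. (2024). The fixed-network limit does not cover large grids. The noise stores an energy of order $n\varepsilon$ in the network, while the energy barrier is of order one. When $n\varepsilon\gg1$, the total energy is therefore typically far above the barrier.

Estimates that are uniform in the dimension are known for reversible systems in a continuum scaling (Barret et al., 2010), and for steady states of pinned, weakly anharmonic chains (Lu, 2026). Here the graph is arbitrary, its slowest modes are arbitrarily slow, and for non-uniform ratios there is no Gibbs distribution.

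We work with lossless networks that have bounded degrees and parameters and a secure synchronous state (Assumption 2.1). The contributions are as follows.

1. For every topology with $\log n=o(\varepsilon^{-1/2})$, either the mean exit time is subexponential, or the exit time from a suitable initial state has the Freidlin–Wentzell exponent of a noise-shifted operating point (Theorem 4.4).
2. For a uniform ratio, this exponent is an energy barrier. The linear variances determine it up to optimal universal factors (Theorems 5.1 and 5.2).
3. In the same range of sizes, the shift can be ignored under explicit conditions, for instance if all cycle-clusters are somewhat smaller than $\varepsilon^{-2}$ (Theorem 6.1).
4. Slightly above the size $\varepsilon^{-2}$, the exit time can be polynomial, even for a uniform ratio (Theorem 7.1). Thus security does depend on the scale of a meshed network.

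The main new tool is Lemma 3.2. It shows that an error of Euclidean norm $\rho$ in the line flows, acting for a time $T$, can be compensated by a control of norm $O(\rho\sqrt{\log T})$. Direct cancellation would need norm $\rho\sqrt T$. We combine this with three known ideas: large deviation bounds from Gaussian isoperimetry (Ledoux, 1996), coupling by a change of measure (Arnaudon et al., 2006), and concentration from Lipschitz dependence on the noise (Djellout et al., 2004).

Section 2 formulates the problem. Section 3 derives the exit law at an operating point, and Section 4 constructs such points. Section 5 evaluates the exponent. Section 6 treats the network topology, Section 7 gives the counterexample, and Section 8 concludes.

## 2 Models and problem formulation

The network is a graph with $n\ge2$ nodes and $m$ oriented lines. For $x\in\mathbb R^n$ and a line $e=(i,j)$, write $x_e=x_i-x_j$ and $\nabla x=(x_e)\in\mathbb R^m$. Thus $\nabla^\top$ is the incidence matrix. We use $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\|u\|_2^2=\int\|u(t)\|^2dt$.

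### 2.1 The nonlinear stochastic model

We study
$$
d\delta=\omega\,dt,\qquad M\,d\omega=\big(P-D\omega-\nabla^\top f(\nabla\delta)\big)dt+\sqrt\varepsilon\,B\,d\mu, \tag{1}
$$
where $f$ acts on each line by $f_e(s)=l_e\sin s$. The diagonal matrices $M,D,B$ have entries $m_i,d_i,b_i$, the process $\mu$ is a standard Brownian motion in $\mathbb R^n$, and $0<\varepsilon\le1/2$. The disturbance-damping ratio at node $i$ is $\varepsilon\eta_i$, with $\eta_i=b_i^2/d_i$.

For $a\ge0$, put
$$
\Theta_a=\{\delta\in\mathbb R^n:\ \|\nabla\delta\|_\infty<\pi/2-a\}.
$$
The *security domain* is $\Theta=\Theta_0$, and $\tau$ is the first time at which $\delta(t)\notin\Theta$. An initial state is *admissible* if $\delta(0)\in\Theta$ and $\|\omega(0)\|_\infty\le1$.

**Assumption 2.1.** For a constant $K\ge1$, the network is connected, its degrees are at most $K$, and $m_i,d_i,b_i,l_e\in[1/K,K]$. There is a synchronous state $\delta^*\in\Theta_{1/K}$, that is, $\nabla^\top f(\nabla\delta^*)=P$.

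This assumption holds throughout. It gives $\sum_iP_i=0$, $|P_i|\le K^2$ and $\|\nabla x\|^2\le2K\|x\|^2$. Summing along paths shows that
$$
\|x\|\le n\|\nabla x\|\quad\text{if }x\text{ vanishes at some node.} \tag{2}
$$

### 2.2 The minimal action

For $\bar\delta\in\mathbb R^n$, consider the control system
$$
M\ddot\psi+D\dot\psi+\nabla^\top\big(f(\nabla\bar\delta+\nabla\psi)-f(\nabla\bar\delta)\big)=Bu,\qquad \psi(0)=\dot\psi(0)=0. \tag{3}
$$
Let $V_a(\bar\delta)$ be the infimum of the action $\frac12\|u\|_2^2$ over all controls for which $\bar\delta+\psi(t)\notin\Theta_a$ at some time. It is zero if $\bar\delta\notin\Theta_a$. Put $V=V_0$. Then $V(\delta^*)$ is the classical Freidlin–Wentzell exponent.

### 2.3 Problem formulation

**Problem 2.2.** Determine $\varepsilon\log\tau$ up to a small error, uniformly over networks with $n\gg1/\varepsilon$.

A large network need not fluctuate around $\delta^*$, so we define its operating point dynamically. Put
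$$
T=\lceil n^3/\varepsilon\rceil,\qquad \mathcal L=\log(n/\varepsilon).
$$

**Definition 2.3.** A point $\bar\delta$ is a *$\rho$-operating point* with *entry state* $(\delta^0,\omega^0)$ if $\|\omega^0\|_\infty\le1$ and the solution from this state satisfies
$$
\mathbb P\big(\|\nabla(\delta(t)-\bar\delta)\|_\infty\le\rho\ \text{ for all }t\le2T\big)\ge1-\varepsilon .
$$
We say that *the exit law holds at $\bar\delta$ with tolerance $\gamma$* if, in addition,
$$
\mathbb E\tau\le e^{(V(\bar\delta)+\gamma)/\varepsilon}\quad\text{from every admissible state}, \tag{4}
$$
$$
\mathbb P\big(\tau\le e^{(V(\bar\delta)-\gamma)/\varepsilon}\big)\le2\varepsilon\quad\text{from the entry state}. \tag{5}
$$

By Markov's inequality, the exit law implies that $|\varepsilon\log\tau-V(\bar\delta)|\le2\gamma$ from the entry state, with probability at least $1-2\varepsilon-e^{-\gamma/\varepsilon}$.

## 3 Derivation of the exit law

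We first collect estimates that use only the boundedness of the line flows.

**Lemma 3.1.** There are constants $\bar V,C_0$ and $K_2\ge K_1\ge1$, depending only on $K$, such that the following hold for $a\in(0,1]$ and $\varepsilon\log n\le1$.

(i) For all $\bar\delta$, we have $V(\bar\delta)\le\bar V$ and $V_a(\bar\delta)\le V(\bar\delta)\le V_a(\bar\delta)+C_0\sqrt a$.

(ii) With $\lambda=e^{-1/K^2}$, solutions of (1) satisfy
$$
\mathbb E\|\omega(1)\|_\infty\le\lambda\|\omega(0)\|_\infty+(1-\lambda)K_1-1 .
$$
If $\|\omega(0)\|_\infty\le K_1$, then
$$
\mathbb P\Big(\sup_{s\le t}\|\omega(s)\|_\infty>K_2\Big)\le n(t+1)e^{-(\bar V+2)/\varepsilon}. \tag{6}
$$

(iii) Suppose that $\|\omega(0)\|_\infty\le K_2$ and that initially, for some line and one choice of sign,
$$
\pm\delta_e\ge\pi/2-a,\qquad \pm\omega_e\ge-\sqrt a. \tag{7}
$$
Then $\mathbb P(\tau\le1)\ge\frac1{30}e^{-C_0\sqrt a/\varepsilon}$.

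*Proof:* In both (1) and (3), the injection and the line flows at node $i$ add up to a force $F_i$ with $|F_i|\le2K^2$. Allowing both noise and control, we have
$$
\omega_i(t)=e^{-d_it/m_i}\omega_i(0)+\frac1{m_i}\int_0^te^{-d_i(t-s)/m_i}(F_i+b_iu_i)\,ds+\sqrt\varepsilon Z_i(t). \tag{8}
$$
The $Z_i$ are independent Ornstein–Uhlenbeck processes started at zero. Their suprema over unit intervals have Gaussian tails with constants depending only on $K$. In particular, $\mathbb E\max_i|Z_i(1)|=O(\sqrt{\log n})$. This proves (ii) once $\bar V$ is fixed.

Now let $a\le\pi/2$ and $\|\omega(0)\|_\infty\le W$, and suppose (7) holds for $e=(i,j)$, say with the plus sign. Apply a constant control $U>0$ at node $i$ for the time $\sqrt a$. Integrating (8) gives
$$
\delta_e(\sqrt a)\ge\pi/2-2a+\big(cU-C(1+W)\big)a+\sqrt\varepsilon G,
$$
where $G$ is a centered Gaussian variable and $c,C$ depend only on $K$. For $U=U(K,W)$ large, the right side is at least $\pi/2+\sqrt\varepsilon G$. The action of this control is $U^2\sqrt a/2$. Lemma A.3 and the inequality $\sqrt{8x}\le x+2$ give (iii).

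Without noise, the choice $a=\pi/2$, $W=0$ gives $V\le\bar V$. By (8), a path of (3) with action at most $\bar V+1$ has bounded frequencies. It satisfies (7) when it is first outside $\Theta_a$. Appending the control above proves (i). $\square$

Fix $\alpha\in(0,1/(2K)]$. Let $f^\alpha_e$ agree with $f_e$ on $[-\pi/2+\alpha,\pi/2-\alpha]$ and continue along its tangents outside this interval. Its derivative is $K$-Lipschitz and lies in $[c_0,K]$, where $c_0=\sin\alpha/K$. We call (1) with $f^\alpha$ in place of $f$ the *convex system*. It agrees with (1) in $\Theta_\alpha$.

From now on, $C,c>0$ depend only on $K$ and $\alpha$, and "small" means below such a constant. For a path $x$, write
$$
[x]^2=\|\nabla x\|^2+\|\dot x\|^2 .
$$
Let $g_e$ be functions with $g_e(0)=0$ whose derivatives are $K$-Lipschitz and lie in $[c_0,K]$. Put
$$
\mathcal Dx=M\ddot x+D\dot x+\nabla^\top g(\nabla x).
$$
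If $\mathcal D\psi=Bu$, multiplication by $\dot\psi$ gives the energy estimate
$$
\sup_t[\psi](t)^2+\|\dot\psi\|_2^2\le C\big([\psi](0)^2+\|u\|_2^2\big). \tag{9}
$$

The next lemma converts an error $r$ in the line flows into a small change $v$ of the control.

**Lemma 3.2.** There is a constant $s_0\ge2$, depending only on $K$ and $\alpha$, with the following property. Let $t_1\ge0$ and $s(t)=s_0+t_1-t$. Suppose that on $[0,t_1]$
$$
\mathcal D\phi=Bu+\nabla^\top r,\qquad \mathcal D\psi=B(u+v),\qquad Bv=\frac2s\big(D\zeta+M\dot\zeta\big), \tag{10}
$$
where $\zeta=\phi-\psi$ and $\zeta(0)$ vanishes at some node. Suppose also that $\|r\|\le K\rho\|\nabla\phi\|+r_0$, with $\rho$ small. Then for $t\le t_1$,
$$
\frac{[\zeta](t)^2}{s(t)}+\int_0^t\|v\|^2\le Ce^{C\int_0^t\|\dot\psi\|^2}\left(\frac{n^2[\zeta](0)^2}{s(0)}+\Big(\rho^2\sup_{[0,t]}\|\nabla\psi\|^2+r_0^2\Big)\log s(0)\right). \tag{11}
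$$
If $g$ is linear, the exponential factor can be omitted.

*Proof:* Put
$$
w=\nabla\zeta,\qquad q=g(\nabla\phi)-g(\nabla\psi),\qquad z=\zeta+D^{-1}M\dot\zeta .
$$
Then $w^\top q\ge c_0\|w\|^2$ and $\|q\|\le K\|w\|$. Subtracting the equations in (10) gives
$$
D\dot z=M\ddot\zeta+D\dot\zeta=\nabla^\top(r-q)-\tfrac2sDz .
$$
Since $\nabla z=w+\nabla D^{-1}M\dot\zeta$, Young's inequality yields
$$
\tfrac{d}{dt}\tfrac12z^\top Dz\le-\tfrac{c_0}2\|w\|^2+C_1\|\dot\zeta\|^2+C_1\|r\|^2-\tfrac2sz^\top Dz. \tag{12}
$$

Define the relative energy
$$
H=\tfrac12\dot\zeta^\top M\dot\zeta+\sum_e\int_0^{w_e}\big(g_e(\psi_e+y)-g_e(\psi_e)\big)dy .
$$
It lies between $c[\zeta]^2$ and $C[\zeta]^2$, and
$$
\dot H=\dot\zeta^\top\big(-D\dot\zeta+\nabla^\top r-\tfrac2sDz\big)+\sum_e\dot\psi_e\big(q_e-g_e'(\psi_e)w_e\big).
$$
The last sum is at most $K\|\dot\psi\|\|w\|^2$, and it vanishes for linear $g$. Hence
$$
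\dot H\le-\tfrac1{2K}\|\dot\zeta\|^2+C\|r\|^2+Cs^{-2}z^\top Dz+K\|\dot\psi\|\|w\|^2. \tag{13}
$$

Let $F=\frac12z^\top Dz+\Lambda H$ with $\Lambda=2K(C_1+1)$, and put $h=\rho^2\|\nabla\psi\|^2+r_0^2$. We have
$$
\Lambda K\|\dot\psi\|\|w\|^2\le\tfrac{c_0}4\|w\|^2+C\|\dot\psi\|^2F,\qquad \|r\|^2\le C\rho^2\|w\|^2+Ch .
$$
For $\rho$ small and $s_0$ large, (12) and (13) therefore give
$$
\begin{aligned}
\dot F&\le-\tfrac{c_0}8\|w\|^2-\|\dot\zeta\|^2-\tfrac1sz^\top Dz+C\|\dot\psi\|^2F+Ch\\
&\le-\tfrac2sF+C\|\dot\psi\|^2F+Ch .
\end{aligned}
$$
As $\dot s=-1$, the function $Y=F/s+\int_0^tF/s^2$ satisfies
$$
\dot Y\le C\|\dot\psi\|^2Y+Ch/s .
$$
Finally, $\|v\|^2\le CF/s^2$, and $F(0)\le Cn^2[\zeta](0)^2$ by (2). Gronwall's inequality proves (11). $\square$

The normalization of $\zeta(0)$ can always be met by adding a constant vector to $\psi$, and we do so without comment. Write
$$
\kappa^2=\rho^2\mathcal L+\varepsilon .
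$$

**Lemma 3.3.** Let $\bar\delta$ be a $\rho$-operating point of the convex system, with $\|\nabla\bar\delta\|\le2\sqrt m$ and $\kappa$ small. From any state with $\delta(0)\in\Theta$ and $\|\omega(0)\|_\infty\le K_2$, the convex system satisfies
$$
\mathbb P\big(\delta(t)\notin\Theta_\alpha\text{ for some }t\in[T,2T]\big)\le e^{-(V_{2\alpha}(\bar\delta)-C\kappa)/\varepsilon}, \tag{14}
$$
$$
\mathbb P\big(\delta(T)\notin\Theta_{2\alpha}\big)\ge e^{-(V_\alpha(\bar\delta)+C\kappa)/\varepsilon}. \tag{15}
$$

*Proof:* The noise is additive, so solutions are continuous functions of the noise path. Let $\xi$ be the solution from the entry state. Let $\mathcal A$ be the closed set of noise paths for which $\|\nabla(\xi-\bar\delta)\|_\infty\le\rho$ on $[0,2T]$. Its probability is at least $1/2$. Take
$$
g_e(y)=f_e^\alpha(\bar\delta_e+y)-f_e^\alpha(\bar\delta_e).
$$

Suppose that $\xi$ is driven by a path in $\mathcal A$, and that $\delta$ is driven by the same path and an additional force $Bu$. Then $\phi=\delta-\xi$ satisfies $\mathcal D\phi=Bu+\nabla^\top r$, where
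$$
r_e=\int_0^{\phi_e}\big((f_e^\alpha)'(\bar\delta_e+y)-(f_e^\alpha)'(\xi_e+y)\big)dy,\qquad |r_e|\le K\rho|\phi_e| .
$$
Moreover $[\phi](0)^2\le Cn$.

Let $t_1\in[T,2T]$. If $\psi$ and $v$ satisfy (10), and if $\sup[\psi]$ and $\|\dot\psi\|_2$ are bounded by a constant, then (11) and $n^3/T\le\varepsilon$ give
$$
\|v\|_2\le C\kappa,\qquad \|\nabla(\delta(t_1)-\bar\delta-\psi(t_1))\|_\infty\le\rho+C\kappa\le\alpha. \tag{16}
$$
We use this estimate in two directions.

*Proof of (14).* Suppose that $\|u\|_2^2\le2\bar V$ and $\delta(t_1)\notin\Theta_\alpha$. Define $\psi$, starting at rest with $\nabla\psi(0)=0$, by the second and third equations of (10). As long as $\int_0^t\|v\|^2\le1$, the estimate (9) bounds $\psi$ as required. Then (11) gives $\int_0^t\|v\|^2\le C\kappa^2<1$. By continuity, (16) holds on the whole interval.

Thus $\bar\delta+\psi(t_1)\notin\Theta_{2\alpha}$. Until $\bar\delta+\psi$ is first outside $\Theta_{2\alpha}$, the path $\psi$ solves (3) with control $u+v$, up to a constant vector. Therefore
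$$
\|u\|_2\ge\sqrt{2V_{2\alpha}(\bar\delta)}-C\kappa .
$$
Adding the force $Bu$ amounts to adding $\varepsilon^{-1/2}\int_0^tu$ to the noise path. So every path in the event of (14) has Cameron–Martin distance at least $(\sqrt{2V_{2\alpha}}-C\kappa)/\sqrt\varepsilon$ from $\mathcal A$. Theorem A.1 gives (14). If this lower bound on the distance is not positive, (14) is trivial after enlarging $C$.

*Proof of (15).* Choose a path $\psi$ of (3), with control $u^\circ$ of action at most $V_\alpha(\bar\delta)+\kappa$, and stop it when $\bar\delta+\psi$ is first outside $\Theta_\alpha$. If $\bar\delta\notin\Theta_\alpha$, take $\psi=0$. Extend the path by zero to the past, translate it in time so that it ends at $T$, and restrict it to $[0,T]$. It satisfies $\mathcal D\psi=Bu^\circ$ and is bounded by (9).

Drive $\delta$ with the adapted control $u=u^\circ-v$, where $v$ is given by (10) with $t_1=T$. On $\mathcal A$, (16) shows that $\delta(T)\notin\Theta_{2\alpha}$ and that
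$$
\tfrac12\|u\|_2^2<A:=V_\alpha(\bar\delta)+C\kappa .
$$
Switch the control off if its action reaches $A$. This changes nothing on $\mathcal A$. Lemma A.3 and $\sqrt\varepsilon\le\kappa$ now give (15). $\square$

Given $\gamma\in(0,1)$, fix $\alpha=\alpha(K,\gamma)$ such that
$$
\alpha\le\min\{\gamma/2,\,1/(2K)\},\qquad C_0\sqrt{2\alpha}\le\gamma/4. \tag{17}
$$

**Proposition 3.4.** There is $\gamma_0=\gamma_0(K,\gamma)>0$ with the following property. Let $\bar\delta$ be a $\rho$-operating point of the convex system, with $\|\nabla\bar\delta\|\le2\sqrt m$ and $(\rho^2+\varepsilon)\mathcal L\le\gamma_0$. Then the system (1) satisfies (4). If $\bar\delta\in\Theta_{2\alpha}$, it also satisfies (5).

*Proof:* For (4), start in $\Theta$ with $\|\omega(0)\|_\infty\le K_1$. Put $a=2\alpha$, and let $\sigma$ be the first time at which (7) holds.

If $\sigma>1$, then $\delta(1)\in\Theta_a$. Indeed, suppose $\delta_e(1)\ge\pi/2-a$. Going backward in time, $\delta_e$ would increase at a rate exceeding $\sqrt a$, so that $\delta_e(0)>\pi/2$. The negative sign is symmetric. Moreover, (7) holds at the next exit from $\Theta_a$.

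Let $p_1=e^{-(V(\bar\delta)+C\kappa)/\varepsilon}$. By (15), applied at time $1$, and by (6),
$$
\mathbb P\big(\sigma\le T+1,\ \|\omega(\sigma)\|_\infty\le K_2\big)\ge\tfrac12p_1-n(T+2)e^{-(\bar V+2)/\varepsilon}\ge\tfrac14p_1 .
$$
The last inequality uses that $\kappa$ and $\varepsilon\mathcal L$ are small. The strong Markov property and Lemma 3.1(iii) give
$$
\mathbb P(\tau\le T+2)\ge p:=\tfrac1{120}\,p_1e^{-\gamma/(4\varepsilon)} .
$$

If this trial fails, wait until the first integer time with $\|\omega\|_\infty\le K_1$, and repeat. By Lemma 3.1(ii), the mean of $\|\omega\|_\infty$ at the end of a trial is at most $K_1$. While this norm exceeds $K_1$, its conditional mean decreases by at least one per unit time. So the mean waiting time is at most $K_1$, and
$$
\mathbb E\tau\le(T+2+K_1)/p .
$$
This proves (4) when $\gamma_0$ is small enough.

For (5), let $\tau_\alpha\le\tau$ be the exit time from $\Theta_\alpha$. Before $\tau_\alpha$, the two systems agree. Since $\rho\le\alpha$, we have $\mathbb P(\tau_\alpha\le2T)\le\varepsilon$. Put $t_*=e^{(V(\bar\delta)-\gamma)/\varepsilon}$. Apply (14) at the times $jT\le t_*$, $j\ge1$, and use (6). This gives
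$$
\mathbb P(\tau_\alpha\le t_*)\le\varepsilon+n(t_*+1)e^{-(\bar V+2)/\varepsilon}+t_*e^{-(V_{2\alpha}(\bar\delta)-C\kappa)/\varepsilon}.
$$
By Lemma 3.1(i) and (17), $V_{2\alpha}\ge V-\gamma/4$. The last two terms therefore sum to at most $\varepsilon$ when $\gamma_0$ is small enough. $\square$

**Theorem 3.5.** For every $K$ and $\gamma\in(0,1)$ there is $\gamma_0>0$ with the following property. If the system (1) has a $\rho$-operating point $\bar\delta\in\Theta_\gamma$ and $(\rho^2+\varepsilon)\mathcal L\le\gamma_0$, then the exit law holds at $\bar\delta$ with tolerance $\gamma$.

*Proof:* By (17), $\bar\delta\in\Theta_{2\alpha}$. For $\rho\le\alpha$, it is thus also a $\rho$-operating point of the convex system. Apply Proposition 3.4. $\square$

The hypothesis of Theorem 3.5 concerns typical behaviour over a polynomial time, so it can be tested by simulation. The conclusion concerns an exponentially rare event.

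## 4 The exit law for networks with arbitrary topology

We now construct operating points. The first step is the linear case of Lemma 3.2.

**Lemma 4.1.** Let $g$ be linear and $\kappa$ small. Suppose that $\mathcal D\phi=Bu+\nabla^\top r$ with $\|r\|\le K\rho\|\nabla\phi\|+r_0$. Then
$$
\sup_{t\le2T}[\phi](t)\le C\big([\phi](0)+\|u\|_2+r_0\sqrt{\mathcal L}\big). \tag{18}
$$
If $r_0=0$, then also
$$
[\phi](T)\le\tfrac12[\phi](0)+C\|u\|_2. \tag{19}
$$

*Proof:* For $t_1\le2T$, define $\psi$ and $v$ by (10), and put $S=\sup[\psi]$. By (9) and (11),
$$
S\le C\big([\psi](0)+\|u\|_2+\|v\|_2\big),\qquad
[\zeta](t_1)+\|v\|_2\le C\Big(\frac{n[\zeta](0)}{\sqrt{s(0)}}+\kappa S+r_0\sqrt{\mathcal L}\Big).
$$
For small $\kappa$, the term $\kappa S$ can be absorbed. For (18), give $\psi$ the initial state of $\phi$. For (19), take $t_1=T$ and $[\psi](0)=0$, and use $n/\sqrt T\le\kappa$. $\square$

For $x\in\mathbb R^n$, let $\hat f^x_e$ agree with $f_e^\alpha$ on $[x_e-\rho,x_e+\rho]$ and continue along its tangents outside. We call (1) with $\hat f^x$ in place of $f$ the *window system* at $x$. Its state is $X=(\nabla\delta,\omega)\in\operatorname{Im}\nabla\times\mathbb R^n$.

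**Lemma 4.2.** Let $\kappa$ be small. The window system has a unique invariant distribution with finite second moment, and its mean is continuous in $x$. Start the system either from this distribution or from a fixed state. Then every coordinate $Y$ of $X(t)$ satisfies
$$
\mathbb Ee^{y(Y-\mathbb EY)}\le e^{C\varepsilon y^2}\qquad(y\in\mathbb R), \tag{20}
$$
and
$$
\mathbb P\Big(\sup_{t\le2T}\|\nabla\delta(t)-\mathbb E\nabla\delta(t)\|_\infty>C_2\sqrt{\varepsilon\mathcal L}\Big)\le\varepsilon/4. \tag{21}
$$
The constants $C$ and $C_2$ depend only on $K$ and $\alpha$.

*Proof:* The slope of $\hat f_e^x$ differs from $(f_e^\alpha)'(x_e)$ by at most $K\rho$. So the difference of two solutions whose forces differ by $Bu$ satisfies Lemma 4.1, with $g_e(y)=(f_e^\alpha)'(x_e)y$ and $r_0=0$.

With $u=0$, (19) shows that the transition over time $T$ is a contraction in the quadratic Wasserstein distance. Its unique fixed point is invariant at all times, because the transitions commute. These contractions have the common constant $1/2$ and, by Gronwall's inequality, depend continuously on $x$. Hence so does the fixed point.

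Iterating (19) and then applying (18) shows that, from a fixed state, $X(t)$ is a $C\sqrt\varepsilon$-Lipschitz function of the noise in the Cameron–Martin norm, uniformly in $t$. Theorem A.2 gives (20). The bound passes to the invariant distribution by Fatou's lemma.

Let $Y_e=\delta_e-\mathbb E\delta_e$. Then
$$
\sup_{[j,j+1]}|Y_e|\le|Y_e(j)|+\int_j^{j+1}|\omega_e-\mathbb E\omega_e|\,dt .
$$
By (20) and the triangle inequality, the right side has sub-Gaussian norm at most $C\sqrt\varepsilon$. A union bound over the $2mT$ pairs $(e,j)$ proves (21). $\square$

**Lemma 4.3.** If $\varepsilon\mathcal L^2$ is small, the convex system has a $\rho$-operating point $\bar\delta$ with $\rho=C_2\sqrt{\varepsilon\mathcal L}$. It satisfies $\|\nabla\bar\delta\|\le2\sqrt m$ and
$$
\nabla^\top\big(f^\alpha(\nabla\bar\delta)+\nu\big)=P\quad\text{for some }\nu\in\mathbb R^m\text{ with }\|\nu\|_\infty\le C\varepsilon. \tag{22}
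$$

*Proof:* For this $\rho$, the number $\kappa$ is small. Let $y(x)\in\operatorname{Im}\nabla$ be the invariant mean of $\nabla\delta$ in the window system at $x$. Stationarity gives
$$
\nabla\mathbb E\omega=0,\qquad P-D\,\mathbb E\omega-\nabla^\top\mathbb E\hat f^x(\nabla\delta)=0 .
$$
Thus $\mathbb E\omega$ is a constant vector, and summing over the nodes shows that it is zero. Put
$$
\nu(x)=\mathbb E\hat f^x(\nabla\delta)-\hat f^x(y(x)).
$$
Taylor's formula and (20) give $|\nu_e|\le\frac K2\operatorname{Var}\delta_e\le C\varepsilon$.

Consider the continuous map
$$
\Phi(x)=\nabla^\top\big(\hat f^x(\nabla x)-\hat f^x(y(x))\big)=\nabla^\top\big(f^\alpha(\nabla x)-f^\alpha(\nabla\delta^*)+\nu(x)\big).
$$
We have
$$
(x-\delta^*)^\top\Phi(x)\ge c_0\|\nabla(x-\delta^*)\|^2-C\varepsilon\sqrt m\,\|\nabla(x-\delta^*)\| .
$$
This is positive on large spheres around $\delta^*$ in the hyperplane $\sum_i(x_i-\delta_i^*)=0$, to which $\Phi$ is tangent. By Brouwer's theorem, $\Phi$ has a zero $\bar\delta$. This gives (22) and $\|\nabla(\bar\delta-\delta^*)\|\le C\varepsilon\sqrt m$, whence $\|\nabla\bar\delta\|\le2\sqrt m$.

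The vector $\hat f^{\bar\delta}(\nabla\bar\delta)-\hat f^{\bar\delta}(y(\bar\delta))$ is orthogonal to $\operatorname{Im}\nabla$, and in particular to $\nabla\bar\delta-y(\bar\delta)$. Strict monotonicity gives $y(\bar\delta)=\nabla\bar\delta$.

By (21), the stationary solution leaves the window before time $2T$ with probability at most $\varepsilon/4$. So the initial states from which this probability exceeds $\varepsilon$ have invariant measure at most $1/4$. By (20), the states with $\|\omega\|_\infty>1$ have measure at most $2ne^{-c/\varepsilon}\le1/4$. Any remaining state is an entry state, because the window system and the convex system agree inside the window. $\square$

**Theorem 4.4.** For every $K$ and $\gamma\in(0,1)$ there are $\gamma_0,C>0$ with the following property. If a network satisfies Assumption 2.1 and
$$
\varepsilon\log^2(n/\varepsilon)\le\gamma_0, \tag{23}
$$
then at least one of the following holds for the system (1).

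(i) $\mathbb E\tau\le e^{\gamma/\varepsilon}$ from every admissible state.

(ii) There is a $C\sqrt{\varepsilon\mathcal L}$-operating point $\bar\delta\in\Theta$ at which the exit law holds with tolerance $\gamma$. It solves the perturbed power flow equation
$$
\nabla^\top\big(f(\nabla\bar\delta)+\nu\big)=P,\qquad \|\nu\|_\infty\le C\varepsilon .
$$

*Proof:* Choose $\alpha$ by (17) with $\gamma/2$ in place of $\gamma$, and take $\bar\delta$ from Lemma 4.3. Proposition 3.4 applies with tolerance $\gamma/2$. If $\bar\delta\in\Theta_{2\alpha}$, the two systems agree near $\bar\delta$, and (ii) follows. Otherwise $V_{2\alpha}(\bar\delta)=0$. Then $V(\bar\delta)\le\gamma/2$ by Lemma 3.1(i), and (4) gives (i). $\square$

Thus, in the range (23), a large number of disturbed nodes affects the exponent only by displacing the operating point. The displacement comes from $\nu$, the difference between the mean flow in a line and the flow at its mean angle.

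**Remark 4.5.** Some restriction on $n$ is necessary. By (8), from an admissible state we have $\delta_e(1)=O(1)+\sqrt\varepsilon G_e$. The Gaussian variables $G_e$ have variances bounded below, and they are independent for lines without common nodes. Hence $\tau\le1$ with high probability when $n\ge e^{C/\varepsilon}$ and $C=C(K)$ is large. We do not know whether (23) can be weakened to $\varepsilon\log n\le\gamma_0$.

## 5 Explicit formulas and bounds for the exponent

Fix $\bar\delta\in\Theta$. Define the potential energy and its barrier by
$$
U(x)=\sum_el_e\int_0^{x_e}\big(\sin(\bar\delta_e+y)-\sin\bar\delta_e\big)dy,\qquad
\Delta=\min_{\bar\delta+x\in\partial\Theta}U(x).
$$
Let $\underline\eta$ and $\overline\eta$ be the smallest and the largest $\eta_i$. The following theorem uses the classical time-reversal argument. Its new use is that, by Section 4, it applies to exit times of large networks.

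**Theorem 5.1.** We have
$$
2\Delta/\overline\eta\le V(\bar\delta)\le2\Delta/\underline\eta .
$$
In particular, if all $\eta_i$ equal $\eta$, then $V(\bar\delta)=2\Delta/\eta$ for every choice of the inertias.

*Proof:* Along (3),
$$
\tfrac d{dt}\big(\tfrac12\dot\psi^\top M\dot\psi+U(\psi)\big)=\sum_i\big(b_iu_i\dot\psi_i-d_i\dot\psi_i^2\big)\le\tfrac{\overline\eta}4\|u\|^2 .
$$
Integrating up to the exit proves the lower bound.

Let $x$ attain $\Delta$. Release the uncontrolled system at rest from $\lambda x$, where $0<\lambda<1$. The function $U$ is strictly convex on $\Theta-\bar\delta$, modulo constant vectors. So the energy is below $\Delta$, the path stays secure, and by LaSalle's principle it tends to the equilibrium.

The time-reversed path solves the differential equation in (3) with $Bu=2D\dot\psi$. Its action is
$$
2\int\sum_i\frac{d_i}{\eta_i}\dot\psi_i^2\,dt\le\frac{2U(\lambda x)}{\underline\eta}\le\frac{2\Delta}{\underline\eta}.
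$$
Since $B$ is invertible, the equilibrium can be joined to a sufficiently early point of this path at arbitrarily small cost. Letting $\lambda\to1$ gives $V_a(\bar\delta)\le2\Delta/\underline\eta$ for all $a>0$. Lemma 3.1(i) completes the proof. $\square$

Put
$$
R=\operatorname{diag}(l_e\cos\bar\delta_e),\qquad L=\nabla^\top R\nabla,\qquad \widehat Q=\nabla L^\dagger\nabla^\top .
$$
For a uniform ratio, Wang et al. (2021) showed that the variance matrix of the phase angle differences in the linearized system is $Q_\delta=\frac12\varepsilon\eta\widehat Q$. With the margins $a_e=\pi/2-|\bar\delta_e|$, the Gaussian prediction for $\log\tau$ is
$$
S=\min_e\frac{a_e^2}{2(Q_\delta)_{ee}}=\frac{2\Delta_G}{\varepsilon\eta},\qquad\text{where}\quad \Delta_G=\min_e\frac{a_e^2}{2\widehat Q_{ee}}. \tag{24}
$$

**Theorem 5.2.** For every connected network and every $\bar\delta\in\Theta$,
$$
\frac23\,\Delta_G\le\Delta\le\frac{2+\sqrt3}3\,\Delta_G .
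$$
Neither constant can be improved over the class of all networks with positive capacities.

*Proof:* By the Cauchy–Schwarz inequality, $\Delta_G$ is the minimum of $\frac12x^\top Lx$ over $\bar\delta+x\notin\Theta$. By scaling, it is attained on $\partial\Theta$. Also,
$$
U(x)=\sum_el_ex_e^2\int_0^1(1-t)\cos(\bar\delta_e+tx_e)\,dt .
$$
For $\bar\delta+x$ in the closure of $\Theta$, concavity of the cosine gives
$$
(1-t)\cos\bar\delta_e\le\cos(\bar\delta_e+tx_e)\le\cos\bar\delta_e-tx_e\sin\bar\delta_e .
$$
The left inequality gives $U(x)\ge\frac13x^\top Lx$, which is the lower bound.

Now let $x$ attain $\Delta_G$. Let $\sigma$ be the average of $-x_e\tan\bar\delta_e$ with weights $R_{ee}x_e^2$. The right inequality gives
$$
U(\lambda x)\le\lambda^2(1+\lambda\sigma/3)\Delta_G \tag{25}
$$
whenever $\bar\delta+\lambda x$ lies in the closure of $\Theta$. If $\sigma\le\sqrt3-1$, take $\lambda=1$.

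Otherwise, some line has $-x_e\tan\bar\delta_e\ge\sigma$. For this line, $x_e$ and $\bar\delta_e$ have opposite signs and $|x_e|\ge\sigma\tan a_e\ge\sigma a_e$. So the ray $\bar\delta-\lambda x$ reaches $\partial\Theta$ at some $\lambda\le1/\sigma$. The function $\lambda^2(1-\lambda\sigma/3)$ increases on $[0,1/\sigma]$. Thus (25) gives
$$
\Delta\le\frac{2}{3\sigma^2}\Delta_G\le\frac{2+\sqrt3}3\Delta_G .
$$

For a network of one line with margin $a\to0$, the ratio $\Delta/\Delta_G$ tends to $2/3$. For the other constant, take a consistently oriented cycle of five lines, and let $\sigma=\sqrt3-1$. Give the first two lines the angles $\pi/2-a$ and $\pi/2-\sigma a$, and give the other three equal angles. Keep the first capacity equal to $1$, let the second tend to $0$, and let the others tend to infinity. In this limit, the deviations of the first two lines are opposite, and only the first line carries energy. As $a\to0$, the ratio tends to $\min\{1+\sigma/3,\ 2/(3\sigma^2)\}=(2+\sqrt3)/3$. $\square$

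## 6 The role of the network topology

Following Wang et al. (2021), we partition the lines into *single lines*, which lie on no cycle, and *cycle-clusters*, which are the 2-connected components containing a cycle. We call both kinds of parts *blocks*. Let $N$ be the largest number of lines in a block.

Every cycle lies in one block. Hence the restriction of a vector in $\operatorname{Im}\nabla$ to a block, extended by zero, is again in $\operatorname{Im}\nabla$. In this section, $R$, $L$ and $\widehat Q$ are evaluated at $\delta^*$, and
$$
\chi=\max_e\sum_{e'}|\widehat Q_{ee'}| .
$$

**Theorem 6.1.** For every $K$ and $\gamma\in(0,1)$ there is $\gamma_0>0$ with the following property. Suppose that (23) holds, together with one of the conditions

(i) $\varepsilon^2N\mathcal L\le\gamma_0$;

(ii) $\varepsilon\chi^2\le\gamma_0$;

(iii) $\varepsilon^2n\mathcal L^2\le\gamma_0$;

(iv) $P=0$.

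Then $\delta^*$ is a $\gamma$-operating point, and the exit law holds at $\delta^*$ with tolerance $\gamma$. In cases (iii) and (iv), the entry state can be taken to be $(\delta^*,0)$.

*Proof:* By Proposition 3.4, it suffices to show that $\delta^*$ is a $\rho$-operating point of the convex system with $\rho^2\mathcal L\le C\gamma_0$.

For (i) and (ii), take $\bar\delta$ from Lemma 4.3 and put $y=\nabla(\bar\delta-\delta^*)$. Then $\delta^*$ is an operating point with $\rho=C_2\sqrt{\varepsilon\mathcal L}+\|y\|_\infty$. By (22),
$$
\nabla^\top\big(f^\alpha(\nabla\delta^*+y)-f^\alpha(\nabla\delta^*)+\nu\big)=0. \tag{26}
$$

(i) Let $y'$ be the restriction of $y$ to a block. The vector in parentheses in (26) is orthogonal to $y'$. Hence $c_0\|y'\|^2\le C\varepsilon\sqrt N\|y'\|$, and so $\|y\|_\infty\le C\varepsilon\sqrt N$.

(ii) Replace $\nu$ by $t\nu$ in (26), with $0\le t\le1$. By strong monotonicity there is a unique solution $y(t)\in\operatorname{Im}\nabla$. It is continuous in $t$, and $y(0)=0$. Since $\widehat QRy=y$ on $\operatorname{Im}\nabla$, Taylor's formula gives
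$$
\|y(t)\|_\infty\le\chi\big(C\varepsilon+K\|y(t)\|_\infty^2\big).
$$
If $4CK\chi^2\varepsilon<1$, the norm cannot reach $2C\chi\varepsilon$. Thus $\|y\|_\infty^2\mathcal L\le C\varepsilon\mathcal L$.

(iii) Start the window system at $\delta^*$ from $(\delta^*,0)$, and put $\phi=\mathbb E\delta-\delta^*$. By (20),
$$
M\ddot\phi+D\dot\phi+L\phi=\nabla^\top r,\qquad |r_e|\le K\rho|\phi_e|+C\varepsilon .
$$
So (18) gives $\sup_{t\le2T}[\phi]\le C_3\varepsilon\sqrt{n\mathcal L}$, with $C_3$ independent of $\rho$. Choose
$$
\rho=C_2\sqrt{\varepsilon\mathcal L}+C_3\varepsilon\sqrt{n\mathcal L}.
$$
Then $\kappa$ is small. By (21), the solution stays in the window up to time $2T$ with probability at least $1-\varepsilon$.

(iv) Here $\sum_el_e\delta_e^*\sin\delta_e^*=P^\top\delta^*=0$, so $\nabla\delta^*=0$. The window system is then symmetric under $X\mapsto-X$, and its mean vanishes. Argue as in (iii), with $\rho=C_2\sqrt{\varepsilon\mathcal L}$. $\square$

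Radial networks have $N=1$ and satisfy (i) throughout the range (23). Expanders are covered by (ii). Indeed, let $\lambda_2$ be the spectral gap of $L$, and let $b$ be a column of $\nabla^\top$. Then
$$
\|e^{-tL}b\|_{\ell^1}\le\min\{2,\ \sqrt{2n}\,e^{-\lambda_2t}\}.
$$
Integration over $t$ gives $\chi\le C\log n/\lambda_2$, a bound of the type used by Kelner and Maymounkov (2011).

**Corollary 6.2.** Suppose that the hypotheses of Theorem 6.1 hold and that all $\eta_i$ equal $\eta$.

(i) The exponent is $2\Delta/\eta$, where $\Delta$ is the smallest of the barriers of the individual blocks at $\delta^*$. For a single line with $\theta=|\delta_e^*|$, the barrier is
$$
l_e\big(\cos\theta-(\pi/2-\theta)\sin\theta\big).
$$

(ii) Let $S$ be the Gaussian prediction (24) at $\delta^*$. From the entry state, with probability at least $1-2\varepsilon-e^{-\gamma/\varepsilon}$,
$$
\frac23S-\frac{2\gamma}\varepsilon\le\log\tau\le\frac{2+\sqrt3}3S+\frac{2\gamma}\varepsilon .
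$$

*Proof:* The space $\operatorname{Im}\nabla$ is the direct sum of its restrictions to the blocks. On the closed security domain, $U$ is a sum of nonnegative contributions of the blocks. So a minimizer for $\Delta$ is supported on one block. The formula for a single line follows by integration. The remaining claims follow from Theorems 5.1, 5.2 and 6.1. $\square$

Under these hypotheses, the independence of the inertia and the decoupling of cycle-clusters carry over from the linear variances to the exponent of the nonlinear exit time. The matrix $\widehat Q$ has two roles. Its diagonal determines the exponent up to the factors in Theorem 5.2. Its absolute row sums control the displacement of the operating point.

## 7 Case study

We show that the power $\varepsilon^{-2}$ in conditions (i) and (iii) of Theorem 6.1 cannot be increased. The mechanism is analogous to thermal expansion. The noise shifts the mean angle of each loaded line by order $\varepsilon$. Along many long parallel paths, these shifts drive a loop flow that overloads the line closing the cycles.

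Put $\beta=2/\varepsilon$. Choose $k=2^j\in[60\beta,120\beta)$ and $q=\lceil100\beta j\rceil$. The network is built as follows.

- Take two complete binary trees of depth $j$, and join their roots by a line $e_0$. We call these lines the *backbone*. They have capacity $1$ and $\delta_e^*=0$.
- Join the $i$-th leaves of the two trees by a path of $2q$ lines, for $i=1,\dots,k$. Orient these paths and $e_0$ from the first tree to the second.
- Along each path, let $(l_e,\delta_e^*)$ alternate between $(1,\pi/4)$ and $(2,-\pi/4)$.
- Set $P=\nabla^\top f(\nabla\delta^*)$, $m_i=1$ and $d_i=b_i^2=5$.

Assumption 2.1 holds with $K=5$, all $\eta_i$ equal $1$, and $n$ is of order $\varepsilon^{-2}\log(1/\varepsilon)$.

**Theorem 7.1.** In this network, the linear variance of every line is at most $\varepsilon$, and $V(\delta^*)\ge1/4$. Nevertheless, for all sufficiently small $\varepsilon$ and every admissible initial state,
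$$
\mathbb P(\tau>n^4)\le\varepsilon .
$$

*Proof:* We have $\widehat Q_{ee}\le1/R_{ee}\le\sqrt2$ and $a_e\ge\pi/4$. This gives the bound on the variances. By Theorems 5.1 and 5.2, $V(\delta^*)\ge\frac43\Delta_G\ge1/4$.

Extend the sine beyond $[-\pi/2,\pi/2]$ continuously with slope $1$, and call the result $\tilde s$. The system with flows $l_e\tilde s$ agrees with (1) until time $\tau$. In the variables $x=\delta-\delta^*$, modulo constants, and $\omega$, it has the invariant Gibbs distribution
$$
\pi_\varepsilon\propto\exp\Big(-\tfrac\beta2\|\omega\|^2-\beta\sum_eU_e(x_e)\Big),\qquad
U_e(y)=l_e\int_0^y\big(\tilde s(\delta_e^*+t)-\sin\delta_e^*\big)dt .
$$
Each $U_e$ is convex, and $yU_e'(y)\ge cy^2$. Integration by parts gives $\mathbb E\sum_ex_eU_e'(x_e)=(n-1)/\beta$. So $\|\nabla x\|^2+\|\omega\|^2$ has mean at most $Cn$ under $\pi_\varepsilon$.

*Step 1: the Gibbs distribution overloads the backbone.* Let $\mathcal S$ be the event that $|x_e|<3$ on all backbone lines. Integrating over the interior nodes of the paths, we find that the backbone deviations have a density proportional to
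$$
\prod_{e\in\text{backbone}}e^{-\beta U_e(x_e)}\ \prod_{i=1}^kp(s_i). \tag{27}
$$
Here $p$ is the density of a sum of $2q$ independent variables, with densities proportional to $e^{-\beta U_e}$ for the lines of one path. The number $s_i$ is the difference of $x$ between the $i$-th leaves. It is a signed sum of $2j+1$ backbone deviations, in which $x_{e_0}$ has coefficient $+1$. On $\mathcal S$ we have $|s_i|\le6j+3$.

Multiply the density of each of the $2q$ variables by $e^{-y/12}$ and normalize. We have $U_e''(0)=R_{ee}$ and $U_e'''(0)=-R_{ee}\tan\delta_e^*$. By Laplace's method, the tilted variable has variance $O(1/\beta)$ and mean
$$
\frac1{\beta R_{ee}}\Big(\frac{\tan\delta_e^*}2-\frac1{12}\Big)+o(1/\beta).
$$
For two consecutive lines, these means add up to $(\sqrt2/8+o(1))/\beta$. So the density proportional to $e^{-s/12}p(s)$ has mean at least $17j$ and variance $O(j)$.

This density is a convolution of log-concave densities, and so it is log-concave. The mode of a unimodal density is within $\sqrt3$ standard deviations of its mean (Johnson and Rogers, 1951). For small $\varepsilon$, the density is therefore nondecreasing on $(-\infty,6j+4]$. It follows that on $\mathcal S$
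$$
p(s_i+1)\ge e^{1/12}p(s_i).
$$

Now increase $x_{e_0}$ by $1$. On $\mathcal S$, this multiplies the first product in (27) by at least $e^{-4\beta}$, and the second by at least $e^{k/12}$. The translated event has probability at most one, so
$$
\pi_\varepsilon(\mathcal S)\le e^{4\beta-k/12}\le e^{-\beta}. \tag{28}
$$

*Step 2: every solution follows the stationary one.* Let $\xi$ be a stationary solution of the extended system. Let $\delta$ be its solution from the given initial state, with the same noise. The difference $\zeta=\delta-\xi$, normalized to vanish at one node at time zero, satisfies
$$
\ddot\zeta+5\dot\zeta+J(t)\zeta=0 .
$$
Here $J(t)$ is the Laplacian whose weights are the secant slopes of $l_e\tilde s$. All weighted degrees are at most $3$, so $0\le J\le6I$.

We use the standard contraction estimate for strong damping (cf. Cheng et al., 2018):
$$
\frac d{dt}\frac12\Big(\big\|\zeta+\tfrac15\dot\zeta\big\|^2+\tfrac1{25}\|\dot\zeta\|^2\Big)
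=-\frac15\Big(\zeta^\top J\zeta+\|\dot\zeta\|^2+\tfrac25\dot\zeta^\top J\zeta\Big)\le-\frac1{10}\zeta^\top J\zeta .
$$
With (2), this gives $\mathbb E\int_0^\infty\zeta^\top J\zeta\,dt\le Cn^3$.

If $t<\tau$ and the state of $\xi$ is not in $\mathcal S$, some backbone line has $|\xi_e|\ge3$ and $|\delta_e|<\pi/2$. Then $\zeta^\top J\zeta\ge(3-\pi/2)^2\ge1$. Therefore, by (28),
$$
t\,\mathbb P(\tau>t)\le\mathbb E\min\{\tau,t\}\le Cn^3+te^{-\beta}.
$$
Take $t=n^4$, and use $n\ge\varepsilon^{-2}$. $\square$

The linear variances and the classical exponent both predict an exit time of at least $e^{c/\varepsilon}$ for this network. The actual exit time is polynomial in $1/\varepsilon$ with high probability.

## 8 Conclusion

For lossless networks with bounded degrees and parameters and $\log n=o(\varepsilon^{-1/2})$, we have determined the exit time from the security domain to exponential accuracy. Unless its mean is subexponential, the exit time from a suitable initial state is governed by the minimal action at a noise-shifted operating point. The shift is negligible when the cycle-clusters are smaller than $\varepsilon^{-2}$, up to a logarithmic factor, and this power is optimal. In that range and for a uniform ratio, the linear variances determine $\log\tau$ up to universal factors.

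The results concern the first violation of the security condition. For the time to an actual pole slip they give only a lower bound, because Lemma 3.2 uses the monotonicity of the line flows. The exponent of pole slips, lossy lines, and the sizes between $e^{\varepsilon^{-1/2}}$ and $e^{1/\varepsilon}$ are not settled here.

## A Appendix

Let $\mu$ be a standard Brownian motion in $\mathbb R^n$ on a finite time interval. The Cameron–Martin norm of an absolutely continuous path $h$ with $h(0)=0$ is $\|\dot h\|_2$. The following statements do not depend on $n$ or on the length of the interval.

### A.1 Gaussian isoperimetry and concentration

**Theorem A.1** (Borell, 1975). Let $\mathcal A$ be a closed set of paths with $\mathbb P(\mu\in\mathcal A)\ge1/2$. For $r\ge0$, the probability that $\mu$ has Cameron–Martin distance at least $r$ from $\mathcal A$ is at most $e^{-r^2/2}$.

**Theorem A.2** (see Ledoux, 1996). Let $Y$ be a continuous functional with $|Y(\mu+h)-Y(\mu)|\le\Lambda\|\dot h\|_2$ for all $\mu$ and $h$. Then $\mathbb Ee^{y(Y-\mathbb EY)}\le e^{\Lambda^2y^2/2}$ for all real $y$.

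### A.2 The cost of a control

**Lemma A.3.** Consider (1) with any Lipschitz line flows. Add a force $Bu$, where $u$ is adapted and $\frac12\|u\|_2^2\le A$ almost surely. If an event of the trajectory has probability at least $1/2$ for the controlled system, then for the uncontrolled system it has probability at least
$$
\tfrac14\exp\big(-A/\varepsilon-\sqrt{8A/\varepsilon}\big).
$$

*Proof:* By Girsanov's theorem, the controlled process has the uncontrolled law under the measure with density
$$
\exp\big(-I-\|u\|_2^2/(2\varepsilon)\big),\qquad I=\varepsilon^{-1/2}\int u^\top d\mu .
$$
Since $\mathbb EI^2\le2A/\varepsilon$, Chebyshev's inequality gives $I\le\sqrt{8A/\varepsilon}$ with probability at least $3/4$. The intersection of this event with the given one has probability at least $1/4$. Integrating the density over that intersection proves the claim. $\square$
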